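# Zero Sets and Realizability of Two-Dimensional Distribution Functions for Negatively Associated Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_k$ denote the distribution function of $(X_1,X_{k+1})$ in a strictly stationary, negatively associated sequence with uniform marginals. We ask which functions $F_k$ can occur. For one fixed lag we characterize all sets on which $F_k$ can vanish. In particular, $F_k(r,r)=0$ is possible exactly when $r\le 1/4$, and the shortest interval that can carry $X_1+X_{k+1}$ is $[1/2,3/2]$. We then prescribe all lags at once. Arbitrary negatively quadrant dependent copulas, mixed with the independence copula, can be prescribed if their weights add up to at most $1/8$. When only one weight is nonzero, the exact threshold is $1/4$. Finally, joint densities bounded by $1$ can be prescribed on a corner $[0,p]^2$ under a summability condition whose constant, $1/e$, is optimal.

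*Key words and phrases:* Fréchet bound, Kirkwood closure, negative association, realizability, stationarity.

## 1 Introduction, definitions and assumption

Let $\{X_n,n\ge1\}$ be strictly stationary with continuous marginal distribution function $F$, and put
$$F_k(r,s)=P(X_1\le r,\,X_{k+1}\le s),\qquad \varphi_k(r,s)=F_k(r,s)-F(r)F(s).$$
These functions determine the covariance of the limit empirical process,
$$\Gamma(r,s)=F(r\wedge s)-F(r)F(s)+\sum_{k\ge1}\big(\varphi_k(r,s)+\varphi_k(s,r)\big).\tag{1}$$
Histogram estimators of $F_k$, $\varphi_k$ and $\Gamma$ were studied by Henriques and Oliveira [7] under positive association, and by Jabbari and Azarnoosh [9] under negative association. The latter authors estimate $F_k$ with no hypothesis on the covariances, so negative association is their only restriction on the dependence. This raises a question that precedes estimation: *which functions $F_k$ does negative association allow?*

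A family of random variables is *negatively associated* (NA) if $\operatorname{Cov}(f,g)\le0$ whenever $f$ and $g$ are bounded increasing functions of two disjoint finite subfamilies. Monotonicity is always meant in the weak sense. The notion goes back to Alam and Saxena [1] and Joag-Dev and Proschan [10]. A copula $C$ is *negatively quadrant dependent* (NQD) if $C(r,s)\le rs$ everywhere. We use four standard facts, the first three from [10] and the last from Newman [12].

* **(P1)** A union of independent NA families is NA.
* **(P2)** Functions of disjoint subfamilies of an NA family are NA if they are all increasing or all decreasing.
* **(P3)** A pair whose distribution function is an NQD copula is NA.
* **(P4)** Two disjoint subfamilies of a bounded NA family are independent if all covariances between them vanish.

By (P2), both the map $F$ and its quantile function preserve NA. The following normalization therefore loses nothing.

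**(A).** The sequence $\{X_n,n\ge1\}$ is strictly stationary and NA, and $X_1$ is uniform on $[0,1]$.

Two restrictions are immediate under (A). The Fréchet bound and NA give
$$\max(r+s-1,0)\le F_k(r,s)\le rs.\tag{2}$$
Also $\Gamma(p,p)$ is a limit of variances, so
$$2\sum_{k\ge1}|\varphi_k(p,p)|\le p(1-p).\tag{3}$$
For Gaussian sequences, every choice of nonpositive covariances obeying the analogue of (3) is realized by an NA sequence [10]. We shall see that (2) and (3) are far from sufficient.

The closest earlier work concerns processes that are not required to be NA. A stationary one-dependent binary sequence without two adjacent ones has density at most $1/4$, a value attained by the descents of fair coin tosses. This belongs to Shearer's analysis of the local lemma [14]; see also Scott and Sokal [13] and Holroyd and Liggett [8]. Gandolfi, Keane and de Valk [5] studied extremal pair probabilities of one-dependent sequences. These results do not cover NA sequences, which need not be finitely dependent. Ambartzumian and Sukiasian [2] realized small repulsive pair correlations by the Kirkwood closure point process. Their theorem was extended by Kuna, Lebowitz and Speer [11] and by Frommer [4]. These are existence theorems and do not assert NA.

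We obtain three answers.

1. For a fixed lag $k$, we find exactly the sets on which $F_k$ can vanish (Theorem 3.1).
2. Near independence, NQD is the only restriction. Any NQD copulas can be mixed with the independence copula, with weights of total at most $1/8$, and prescribed simultaneously. If only one weight is nonzero, the sharp bound is $1/4$ (Theorem 4.1).
3. Densities bounded by $1$ can be prescribed on $[0,p]^2$ by an NA sequence, under a condition with the same constant $1/e$ as in [2] and [11]. For NA sequences this constant is optimal (Theorem 4.2). As $p\to0$, the largest fraction of the bound (3) below which all covariance sequences with values in $[-p^2,0]$ occur tends to $1/e$ (Theorem 4.3).

The main tool for the third result is that the repulsive Kirkwood closure is NA. Our proof follows the conditioning scheme of Feder and Mihail [3]; the difficulty is to find a coordinate on which to condition. The impossibility results adapt Shearer's induction [14], with its inequalities reversed.

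Section 2 develops these tools on finite sets. Section 3 treats zero sets, and Section 4 treats prescribed distribution functions and covariances. Section 5 records what remains open.

## 2 Auxiliary results

Let $V$ be a finite set and $(w_{uv})$ a symmetric array with $0\le w_{uv}\le1$ and $w_{vv}=0$. All vectors below have nonnegative coordinates and are compared coordinatewise. For a vector $x=(x_v)_{v\in V}$ and $S\subset V$, define
$$m_x(S)=\prod_{u\in S}x_u\prod_{\substack{\{u,v\}\subset S\\ u\ne v}}w_{uv},\qquad Z(x)=\sum_{S\subset V}(-1)^{|S|}m_x(S).$$
Let $x^S$ be the vector with coordinates $x_v\prod_{u\in S}w_{uv}$, and write $x^u=x^{\{u\}}$. Let $x\backslash u$ be $x$ with its $u$th coordinate replaced by $0$. Then $x^u\le x\backslash u$, and neither vector depends on $x_u$. For disjoint $S$ and $T$,
$$m_x(S\cup T)=m_x(S)\,m_{x^S}(T),\qquad Z(x)=Z(x\backslash u)-x_uZ(x^u).\tag{4}$$
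Call $x$ *admissible* if $Z(y)>0$ for all $y\le x$. For a function $f$ on subsets of $V$, put $\Delta_uf(S)=f(S\cup\{u\})-f(S)$.

The first lemma defines the Kirkwood closure of [2] and [11]. When all $w_{uv}$ are $0$ or $1$, it is Shearer's measure.

**Lemma 2.1.** *If $x$ is admissible, then $P_x(S)=m_x(S)Z(x^S)$ is the law of a random set $\xi\subset V$, and*
$$P_x(\xi\supset T)=m_x(T),\qquad P_x(\xi\cap B=\emptyset)=Z(x1_B)>0.\tag{5}$$
*Moreover, for $u\notin S$ and every function $f$,*
$$P_x(S\cup\{u\})=x_uP_{x^u}(S),\qquad E_xf=E_{x\backslash u}f+x_uE_{x^u}\Delta_uf.\tag{6}$$

**Proof.** The numbers $P_x(S)$ are nonnegative because $x^S\le x$. By (4), $P_x(S)=\sum_{T\supset S}(-1)^{|T\setminus S|}m_x(T)$. Möbius inversion gives the first formula in (5), and the case $T=\emptyset$ shows that the total mass is $1$. The second formula is inclusion–exclusion. For $u\notin S$, (4) gives the first identity in (6), and also $P_x(S)=P_{x\backslash u}(S)-x_uP_{x^u}(S)$. Summing against $f$ gives the second identity. ∎

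Let $\chi_B$ be the indicator of $\{\xi\cap B=\emptyset\}$. Write $P^B_x$ and $E^B_x$ for probability and expectation conditional on this event.

**Lemma 2.2.** *Let $x$ be admissible and $B\subset V$. Suppose that*
$$E_{y^u}[\chi_B\Delta_uh]\ge0\quad\text{for all }y\le x\text{ and }u\notin B.\tag{7}$$
*Then $y\mapsto E^B_yh$ is increasing on $[0,x]$. In particular, this holds for every increasing $h$.*

**Proof.** We show that $E^B_{y'}h\le E^B_yh$ for $y'\le y\le x$, by induction on the number of nonzero coordinates of $y$. It suffices to vary a single nonzero coordinate $t=y_u$.

If $u\notin B$, then $Z(y1_B)$ does not depend on $t$. By (6),
$$E_y[\chi_Bh]=E_{y\backslash u}[\chi_Bh]+tE_{y^u}[\chi_B\Delta_uh],$$
which increases with $t$ by (7).

If $u\in B$, then $\Delta_u(\chi_Bh)=-\chi_Bh$. Put $a=Z((y\backslash u)1_B)$ and $b=Z(y^u1_B)$. By (4) and (6),
$$E^B_yh=\frac{aE^B_{y\backslash u}h-tb\,E^B_{y^u}h}{a-tb}
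=E^B_{y\backslash u}h+\frac{tb}{a-tb}\Big(E^B_{y\backslash u}h-E^B_{y^u}h\Big).$$
The bracket is nonnegative by induction, since $y^u\le y\backslash u$. Its coefficient increases with $t$, because $a$, $b$ and $a-tb$ are positive. ∎

The next monotonicity also follows from the alternating signs of the Mayer expansion [13]. We derive it from Lemma 2.2.

**Lemma 2.3.** *If $x$ is admissible and $S\subset V$, then $Z(y^S)/Z(y)$ is increasing in $y\in[0,x]$.*

**Proof.** Apply Lemma 2.2 with $B=V\setminus\{u\}$ and $h=1(u\in\xi)$. It shows that
$$\rho_u(y)=\frac{y_uZ(y^u)}{Z(y\backslash u)}=1-\frac{Z(y)}{Z(y\backslash u)}\in[0,1)$$
is increasing in $y$. Multiplying $y_u$ by a constant $c\in[0,1]$ multiplies $Z(y)$ by $(1-c\rho_u(y))/(1-\rho_u(y))$. This factor is positive and increasing in $y$. The vector $y^S$ arises from $y$ by one such step for each coordinate, with constants that do not depend on $y$. ∎

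We now come to the key lemma.

**Lemma 2.4.** *If $x$ is admissible and $B\subset V$, then the indicators $1(v\in\xi)$, $v\in V$, are NA under $P^B_x$.*

**Proof.** We use induction on $|V\setminus B|$, for all admissible $x$ at once. The case $B=V$ is trivial. If $x_v=0$ for some $v\notin B$, then $P^B_x=P_x^{B\cup\{v\}}$ and the induction hypothesis applies. So assume that $x_v>0$ outside $B$. Let $f$ and $g$ be increasing functions depending on disjoint nonempty sets $J,J'\subset V\setminus B$.

For $u\notin B$ and $y\le x$, put
$$\delta_u(y)=\frac{E_{y^u}[\chi_B\Delta_uf]}{Z(y^u)}
=\sum_{S\cap B=\emptyset}\Delta_uf(S)\,m_{y^u}(S)\,\frac{Z((y^u)^S)}{Z(y^u)}.$$
This quantity is nonnegative and vanishes for $u\notin J$. By Lemma 2.3 it is increasing in $y$. Choose $v\in J$ for which $M=\delta_v(x)$ is largest, and let
$$h=-f-M\,1(\xi=\emptyset).$$
For all $u\notin B$ and $y\le x$,
$$E_{y^u}[\chi_B\Delta_uh]=Z(y^u)\big(M-\delta_u(y)\big)\ge0 .$$
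Lemma 2.2 gives $E^B_{x^v}h\le E^B_xh$, that is,
$$E^B_{x^v}f+MP^B_{x^v}(\xi=\emptyset)\ \ge\ E^B_xf+MP^B_x(\xi=\emptyset).\tag{8}$$
The definition of $M$ says that $MP^B_{x^v}(\xi=\emptyset)=E^B_{x^v}\Delta_vf$. By (6), the left side of (8) is therefore $E^B_x[f\mid v\in\xi]$. Hence
$$E^B_x[f\mid v\in\xi]\ge E^B_xf .$$
On the other hand $v\notin J'$, so (6) and Lemma 2.2 give
$$E^B_x[g\mid v\in\xi]=E^B_{x^v}g\le E^B_xg .$$
Thus the conditional expectations of $f$ and $g$ given $1(v\in\xi)$ have nonpositive covariance.

Given $v\in\xi$, the set $\xi\setminus\{v\}$ has law $P^{B\cup\{v\}}_{x^v}$. Given $v\notin\xi$, it has law $P^{B\cup\{v\}}_x$. Both conditional covariances of $f$ and $g$ are nonpositive by induction. The law of total covariance finishes the proof. ∎

The following condition for admissibility is classical; compare [2], [11] and [13].

**Lemma 2.5.** *If $\sum_{v\in V}(1-w_{uv})x_v\le1/e$ for every $u\in V$, then $x$ is admissible.*

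**Proof.** Consider those $t\in[0,1]$ for which $Z(y)>0$ and $Z(y^u)\le eZ(y)$ for all $u$ and all $y\le tx$. The value $t=0$ qualifies; let $\tau$ be the supremum. For such $t$, the derivatives $-\partial_v\log Z(y)=Z(y^v)/Z(y)$ lie in $[0,e]$ on $[0,tx]$. Integration gives
$$Z(y)\ge\exp\Big(-e\sum_vx_v\Big),\qquad Z(y^u)\le Z(y)\exp\Big(e\sum_v(1-w_{uv})y_v\Big)\le e^tZ(y).$$
By continuity these bounds hold for $t=\tau$. If $\tau<1$, both defining inequalities are strict on the compact box $[0,\tau x]$, and they persist for slightly larger $t$. So $\tau=1$. ∎

The last lemma goes in the opposite direction.

**Lemma 2.6.** *Suppose that all $w_{uv}$ are $0$ or $1$. Let $(\eta_v)$ be NA indicators with means $x_v$, such that $\eta_u\eta_v=0$ a.s. whenever $u\ne v$ and $w_{uv}=0$. Then $tx$ is admissible for $0\le t<1$.*

**Proof.** Fix $y\le tx$. Multiply the $\eta_v$ by independent indicators with means at most $t$, so that the new means are $y_v$. By (P1) and (P2) the family remains NA. For the thinned family put
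$$Q_W=P(\eta_u=0\text{ for all }u\in W)\ge(1-t)^{|W|}>0,\qquad Z_W=Z(y1_W).$$
For $v\in W$ let $W'=\{u\in W:w_{uv}=1\}$. The exclusions and NA give
$$Q_W=Q_{W\setminus v}-P(\eta_v=1,\ \eta_u=0\text{ for all }u\in W')\le Q_{W\setminus v}-y_vQ_{W'}.$$

We claim that $Z_W/Q_W$ is increasing in $W$. Assume this among the proper subsets of $W$. Then $c=Z_{W\setminus v}/Q_{W\setminus v}\ge1$ and $Z_{W'}\le cQ_{W'}$. By (4),
$$Z_W=Z_{W\setminus v}-y_vZ_{W'}\ge c\,(Q_{W\setminus v}-y_vQ_{W'})\ge cQ_W .$$
The claim follows by induction, and $Z(y)\ge Q_V>0$. ∎

## 3 Zero sets of $F_k$

In this section the lag $k\ge1$ is fixed. A set $D\subset(0,1]^2$ is a *lower set* if it contains $(0,r]\times(0,s]$ whenever it contains $(r,s)$. Since $F_k$ is increasing, only lower sets need to be considered.

A *chain* in $D$ is a sequence $r_1,\dots,r_n\in(0,1]$, $n\ge1$, with $(r_i,r_{i+1})\in D$ for $i<n$. With a chain we associate the continued fractions
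$$b_1=r_1,\qquad b_{i+1}=\frac{r_{i+1}}{1-b_i}.\tag{9}$$

**Lemma 3.1.** *Suppose (A) holds and $F_k=0$ on $D$. Then every chain in $D$ satisfies*
$$b_1,\dots,b_{n-1}<1,\qquad b_n\le1.\tag{10}$$

**Proof.** The indicators $1(X_{1+(i-1)k}\le r_i)$, $1\le i\le n$, are NA, and consecutive ones exclude each other. Apply Lemma 2.6 with $w_{ij}=1(|i-j|\ge2)$. For $0<t<1$ it shows that the numbers
$$Z_{-1}=Z_0=1,\qquad Z_i=Z_{i-1}-tr_iZ_{i-2}\quad(1\le i\le n)$$
are positive. The quantities $b_i(t)=1-Z_i/Z_{i-1}$ are thus less than $1$, and they satisfy (9) with $tr_i$ in place of $r_i$. In particular $1-b_i(t)>tr_{i+1}$ for $i<n$. Let $t\uparrow1$. ∎

This obstruction turns out to be the only one.

**Theorem 3.1.** *For a lower set $D\subset(0,1]^2$ the following are equivalent.*

*(i) Some sequence satisfying (A) has $F_k=0$ on $D$.*

*(ii) Every chain in $D$ satisfies (10).*

*(iii) There are increasing functions $\alpha,\beta:(0,1]\to(0,1]$ such that*
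$$\alpha(r)\beta(r)\ge r\ \text{ for all }r,\qquad \beta(r)+\alpha(s)\le1\ \text{ for all }(r,s)\in D.\tag{11}$$

*When these conditions hold, the sequence can be chosen so that $F_j(r,s)=rs$ for every $j\ne k$.*

**Proof.** Lemma 3.1 shows that (i) implies (ii).

Assume (ii). Define
$$\beta(r)=\sup\{b_n:\ r_1,\dots,r_n\text{ is a chain and }r_n\le r\},\qquad
\alpha(s)=1-\sup\{\beta(r):(r,s)\in D\},$$
where an empty supremum is $0$. Both functions are increasing, the second because $D$ is a lower set. Also $r\le\beta(r)\le1$, and the second part of (11) holds by definition.

If $(r,s)\in D$, then every chain with $r_n\le r$ can be extended by $s$. Hence $s\le\beta(s)(1-b_n)$. Taking the supremum of $b_n$ over all such chains and all such $r$ gives $s\le\beta(s)\alpha(s)$. If there is no such $r$, then $\alpha(s)=1$ and the same inequality holds. In particular $\alpha>0$, and (iii) follows.

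Assume (iii), so that $\alpha(1)=\beta(1)=1$. Put $\alpha^{-1}(x)=\inf\{r:\alpha(r)\ge x\}$, and define $\beta^{-1}$ likewise. Let $U_n,U_n'$, $n\ge1$, be independent and uniform on $[0,1]$, and set
$$Y_n=\max\{\alpha^{-1}(U_n),\ \beta^{-1}(1-U_{n+k})\}.$$
The distribution function $H$ of $Y_n$ satisfies $H(r)\ge\alpha(r)\beta(r)\ge r$ on $(0,1]$. The distributional transform
$$X_n=H(Y_n-)+U_n'\big(H(Y_n)-H(Y_n-)\big)$$
is uniform and satisfies $X_n\ge Y_n$.

By (P1) and (P3), the family of all the variables $U_n$, $1-U_n$ and $U_n'$ is NA. The $X_n$ are increasing functions of the disjoint subfamilies $(U_n,1-U_{n+k},U_n')$, so (A) holds. The variables $X_1$ and $X_{j+1}$ are independent for $j\ne k$.

Finally, $X_1<r$ and $X_{k+1}<s$ together force $1-\beta(r)\le U_{k+1}\le\alpha(s)$. For $(r,s)\in D$ this has probability zero. The marginals are continuous, so $F_k(r,s)=0$. ∎

Applied to $\{1-X_n\}$, the theorem also describes the sets on which $F_k$ can equal $r+s-1$, the other branch of the Fréchet bound. Here are three explicit consequences.

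**Theorem 3.2.** *Among sequences satisfying (A), and for $r,s\in(0,1]$, the following hold.*

*(a) Let $u=\min(r,s)$ and $v=\max(r,s)$. The equality $F_k(r,s)=0$ is possible if and only if*
$$u\le\begin{cases}1/4,&v\le1/2,\\ v(1-v),&v>1/2.\end{cases}$$

*(b) If $F_k(r,s)=F_k(s,r)=0$, then $\sqrt r+\sqrt s\le1$. There is a single sequence whose $F_k$ vanishes on the whole of this region.*

*(c) If $a\le X_1+X_{k+1}\le b$ a.s., then $a\le1/2$ and $b\ge3/2$. There is a sequence with $1/2\le X_n+X_{n+k}\le3/2$ for all $n$.*

**Proof.** (a) Condition (11) is unchanged if we transpose $D$ and exchange $\alpha$ and $\beta$. So assume $r\le s$. The stated inequality then says that $r\le t(1-t)$ for some $t\in[s,1)$.

If (11) holds for $D=(0,r]\times(0,s]$, take $t=\alpha(s)\ge s$. Then $r\le\alpha(r)\beta(r)\le t(1-t)$. Conversely, given $t$, let $\alpha=t$ on $(0,s]$ and $\beta=1-t$ on $(0,r]$, and let both functions equal $1$ elsewhere. Then (11) holds.

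(b) By (11),
$$2\sqrt r+2\sqrt s\le\alpha(r)+\beta(r)+\alpha(s)+\beta(s)\le2 .$$
For the second assertion take $\alpha(r)=\beta(r)=\sqrt r$.

(c) By (a), $F_k(r,r)>0$ for every $r>1/4$, so $a\le1/2$. The same argument for $\{1-X_n\}$ gives $b\ge3/2$.

For the construction, let $\psi(t)=t^2$ on $[0,1/2]$ and $\psi(t)=\frac12-(1-t)^2$ on $[1/2,1]$. Then $\psi(t)+\psi(1-t)=1/2$. Define the increasing function
$$\phi(x,y)=\begin{cases}\psi(x\vee y),&x+y\le1,\\ \frac12+\psi(x\wedge y),&x+y>1.\end{cases}$$
In the unit square, the sets $\{x+y\le1,\ x\vee y\le t\}$ and $\{x+y>1,\ x\wedge y\le t\}$ both have area $\psi(t)$. Hence $X_n=\phi(U_n,1-U_{n+k})$ is uniform, and (A) holds as in the preceding proof.

For $z=x$ and for $z=y$ we have $\psi(z)\le\phi(x,y)\le\frac12+\psi(z)$. Use this with $z=1-U_{n+k}$ for $X_n$ and with $z=U_{n+k}$ for $X_{n+k}$, and add. ∎

## 4 Sequences with prescribed $F_k$ and $\varphi_k$

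We now impose conditions at all lags simultaneously. The first lemma supplies the examples showing that $1/e$ is optimal. Its proof uses the tree expansion of ratios of partition functions, as in [13].

**Lemma 4.1.** *Let $c>1/e$ and $K_m=\{5,5^2,\dots,5^m\}$. For all sufficiently large $m$ and all $p\in[c/(2m),1]$, no sequence satisfying (A) has $F_k(p,p)=0$ for every $k\in K_m$.*

**Proof.** Join two integers when their distance lies in $K_m$. Each vertex has $2m$ neighbours. Expansions in base $5$ with digits $-2,\dots,2$ are unique. Hence a nonzero integer has at most two ordered representations as $d+d'$ with $d,d'\in\pm K_m$. So two distinct vertices have at most two common neighbours.

Suppose that such a sequence exists. Fix $c'\in(1/e,c)$ and put $q=c'/(2m)<p$. For a finite set $W$ of integers, let $Z_W$ be the polynomial $Z$ on $W$ with all weights $q$. Here $w_{uv}=0$ for equal or adjacent vertices, and $w_{uv}=1$ otherwise. Lemma 2.6, applied to the indicators $1(X_i\le p)$ on a translate of $W$, gives $Z_W>0$.

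For $v\in W$ put $\rho(W,v)=1-Z_W/Z_{W\setminus v}$. Let $v_1,\dots,v_d$ be the neighbours of $v$ in $W$, and let $W_i=W\setminus\{v,v_1,\dots,v_{i-1}\}$. By (4), all these ratios lie in $(0,1)$, and
$$\rho(W,v)=q\prod_{i=1}^d\frac1{1-\rho(W_i,v_i)}.\tag{12}$$
Call the pairs $(W_i,v_i)$ the children of $(W,v)$.

Let $h=\lfloor\sqrt m\rfloor$. Start from a graph ball of radius $h$ and its centre, and consider a descendant $(W,v)$ of generation $j<h$. Every point deleted from the ball is one of the $j$ ancestor vertices, all distinct from $v$, or a neighbour of one of them. So $v$ has lost at most $3j$ neighbours, and the pair has at least $2m-3h$ children.

Let $\rho_j$ be the least value of $\rho$ in generation $j$. From (12) and the inequalities $(1-z)^{-1}\ge e^z$ and $e^z\ge ez$, we obtain $\rho_h\ge q$ and
$$\rho_j\ge q\exp\big((2m-3h)\rho_{j+1}\big)\ge eq(2m-3h)\rho_{j+1}\qquad(j<h).$$
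Therefore
$$1>\rho_0\ge\frac{c'}{2m}\Big(ec'\Big(1-\frac{3h}{2m}\Big)\Big)^h .$$
Since $ec'>1$, the right side tends to infinity. This is a contradiction for large $m$. ∎

Our first existence theorem prescribes every $F_k$ on the whole square.

**Theorem 4.1.** *Let $C_k$, $k\ge1$, be NQD copulas, and let $\lambda_k\ge0$. Suppose either that $\sum_k\lambda_k\le1/8$, or that only one $\lambda_k$ is nonzero and it is at most $1/4$. Then some sequence satisfying (A) has*
$$F_k(r,s)=(1-\lambda_k)\,rs+\lambda_kC_k(r,s)\qquad\text{for all }k\ge1.\tag{13}$$
*If only one $\lambda_k$ is nonzero and it lies in $(1/4,1]$, then there is an NQD copula $C_k$ for which no such sequence exists.*

**Proof.** *Existence.* Fix $n$, and let $V$ be the set of two-element subsets of $\{1,\dots,n\}$. Put $w=0$ for intersecting pairs, $w=1$ for disjoint pairs, and $x_{\{i,j\}}=\lambda_{|i-j|}$. We check that $x$ is admissible by the recursion of Heilmann and Lieb [6].

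For $y\le x$ and $W\subset\{1,\dots,n\}$, let $z(W)$ be $Z(y)$ computed with only the pairs inside $W$. For $i\in W$,
$$z(W)=z(W\setminus i)-\sum_{j\in W\setminus i}y_{\{i,j\}}\,z(W\setminus\{i,j\}).$$
Call $i$ *light* in $W$ if $\sum_{j\in W\setminus i}x_{\{i,j\}}\le1/4$. Under either hypothesis the largest point of $W$ is light. Also, if $i,j\in W$ and $x_{\{i,j\}}>0$, then $j$ is light in $W\setminus i$. Induction on $|W|$ now gives $z(W)\ge z(W\setminus i)/2>0$ for every light $i$. So $x$ is admissible.

By Lemma 2.1 there is a random matching $\xi$ that contains any given matching $T$ with probability $\prod_{\{i,j\}\in T}\lambda_{|i-j|}$. Given $\xi$, let each matched pair $(X_i,X_j)$, $i<j$, have distribution function $C_{j-i}$. Let the unmatched variables be uniform, and make all these choices independently. Conditionally on $\xi$, the vector is NA by (P1) and (P3).

The conditional law of $(X_i)_{i\in W}$ depends only on the set $\xi[W]$ of matched pairs inside $W$. For disjoint $W$ and $W'$, the sets $\xi[W]$ and $\xi[W']$ are independent, because their joint inclusion probabilities factorize. The law of total covariance shows that $(X_1,\dots,X_n)$ is NA. The inclusion probabilities also show that these laws are consistent in $n$, are invariant under shifts, and satisfy (13).

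*Optimality.* Let $\lambda>1/4$ be the nonzero weight. Passing to the subsequence $\{X_{1+(n-1)k}\}$, we may take $k=1$. Let $U$ be uniform on $[0,1]$, and let $I$ be independent of $U$ and uniform on $\{0,\dots,N-1\}$. Let $C_1$ be the distribution function of $(U,(I+1-U)/N)$. It is an NQD copula. Suppose that (13) is realized under (A) for every $N$.

Write $NX_n=I_n+R_n$, with integer part $I_n$ and fractional part $R_n$. Consider the events
$$G_n=\{1-R_{n+1}=X_n\},\qquad G_n'=\{\lfloor N(1-R_{n+1})\rfloor=I_n\}.$$
Then $P(G_n)=\lambda$, $G_n\subset G_n'$ and $P(G'_n\setminus G_n)\le1/N$. On $G_n\cap G_{n+1}$ the variable $X_n$ equals a fixed function of $X_{n+2}$. These two variables are independent, so the intersection has probability zero.

Under both components of (13), $I_{n+1}$ is independent of $X_n$. All covariances between $(X_1,\dots,X_n)$ and $(I_{n+1},X_{n+2})$ therefore vanish. By (P2) and (P4) the two vectors are independent. Hence $G'_{n+1}$ is independent of $(G_1,\dots,G_{n-1})$.

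Let $Q_n$ be the probability that none of $G_1,\dots,G_n$ occurs, with $Q_0=1$. For $n\ge1$ we obtain
$$Q_{n+1}=Q_n-P(G_{n+1}\cap G_1^c\cap\dots\cap G_{n-1}^c)\le Q_n-\lambda Q_{n-1}+1/N .$$
A subsequential limit as $N\to\infty$ gives a nonnegative decreasing sequence with $Q_0=1$ and $Q_{n+1}\le Q_n-\lambda Q_{n-1}$. Its terms are positive, since $Q_n\ge\lambda Q_{n-1}$. The ratios $t_n=Q_n/Q_{n-1}\in(0,1]$ then satisfy
$$t_{n+1}\le1-\lambda/t_n\le t_n-(\lambda-\tfrac14)$$
for all $n$, which is impossible. ∎

In Theorem 4.1 the joint densities may fall below $1$ only by the amounts $\lambda_k$. The next theorem allows them to fall to $0$, at many lags, within a corner of the square.

**Theorem 4.2.** *Let $0<p<1$, and let $g_k:[0,p]^2\to[0,1]$, $k\ge1$, be measurable. Suppose that*
$$p+\sum_{k\ge1}\int_0^p\big(2-g_k(r,s)-g_k(s,r)\big)\,ds\le\frac1e\qquad\text{for all }r\in[0,p].\tag{14}$$
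*Then some sequence satisfying (A) has $(X_1,X_{k+1})$ with density $g_k$ on $[0,p]^2$ for every $k$. The statement becomes false if $1/e$ is replaced by any larger constant.*

**Proof.** Fix $n$. We construct an NA vector $(Y_1,\dots,Y_n)$ with coordinates in $[0,p]\cup\{1\}$ and the following property. For every $T\subset\{1,\dots,n\}$, the law of $(Y_i)_{i\in T}$, restricted to $[0,p]^T$, has density
$$g_T(r)=\prod_{\substack{i<j\\ i,j\in T}}g_{j-i}(r_i,r_j).\tag{15}$$
This property determines the law. Indeed, on the event that exactly the coordinates in $S$ are at most $p$, inclusion–exclusion gives the density
$$\sum_{T\supset S}(-1)^{|T\setminus S|}\int_{[0,p]^{T\setminus S}}g_T(r)\,dr_{T\setminus S}.\tag{16}$$

Divide $[0,p]$ into $N$ equal intervals, and let $g^N_k$ be obtained by averaging $g_k$ over the resulting squares. Take $V=\{1,\dots,n\}\times\{1,\dots,N\}$ and $x_v=p/N$. Put $w_{(i,a),(i,b)}=0$. For $i<j$, let $w_{(i,a),(j,b)}$ be the value of $g^N_{j-i}$ on the square with index $(a,b)$. Averaging (14) over each interval verifies the hypothesis of Lemma 2.5. Let $\xi$ have law $P_x$. Its indicators are NA by Lemma 2.4, and it contains at most one point $(i,a)$ for each $i$.

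Take independent uniform variables $U_i$, independent of $\xi$. Set $Y_i=(a-U_i)p/N$, where $a$ is the least index with $(i,a)\in\xi$, and set $Y_i=1$ if there is no such index. The $Y_i$ are decreasing functions of disjoint subfamilies of an NA family, so they are NA. By (5) they satisfy (15) with $g_k^N$ in place of $g_k$.

As $N\to\infty$, $g^N_k\to g_k$ in $L^1$, and all these functions are bounded by $1$. By (16) the laws converge in total variation. The limit is NA and satisfies (15). By uniqueness, the limit laws are consistent in $n$ and invariant under shifts. They define a stationary NA sequence $\{Y_n\}$.

With new independent uniform variables $U_n'$, put $X_n=Y_n$ if $Y_n\le p$, and $X_n=p+(1-p)U_n'$ otherwise. This is increasing in $(Y_n,U_n')$. So (A) holds, and the densities are as required.

For optimality, let $1/e<c<c_0$ and $p=c/(2m)$. Take $g_k=0$ for $k\in K_m$ and $g_k=1$ otherwise. The left side of (14) is $c+p$, which is at most $c_0$ for large $m$. Lemma 4.1 shows that no sequence satisfying (A) has these densities. ∎

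Note that the hypothesis $g_k\le1$ cannot be weakened to NQD, however small $p$ is. Let $\sigma=1$ on $[0,p/2]$ and $\sigma=-1$ on $(p/2,p]$. Take $g_1(r,s)=1-\sigma(r)\sigma(s)$, and $g_k=1$ for $k\ge2$. Extended by $1$, these are densities of NQD copulas.

In a realization satisfying (A), the indicators $1(X_1\le r)$, $1(X_2\le p)$ and $1(X_3\le s)$ would be uncorrelated for $r,s\le p$. By (P4) they would be independent. The event $\{X_1\le p/2,\ X_2\le p,\ p/2<X_3\le p\}$ would then have probability $p^3/4$. But the zeros of $g_1$ forbid this event.

We finish with the terms of the series for $\Gamma(p,p)$. Let $c(p)$ be the supremum of the numbers $c\ge0$ with the following property: whenever
$$-p^2\le\gamma_k\le0\quad(k\ge1),\qquad 2\sum_{k\ge1}|\gamma_k|\le c\,p(1-p),$$
some sequence satisfying (A) has $\varphi_k(p,p)=\gamma_k$ for all $k$. For $p\le1/2$, the restrictions (2) and (3) alone would permit $c(p)=1$.

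**Theorem 4.3.** *For $0<p<1/e$ we have $c(p)\ge(e^{-1}-p)/(1-p)$. Moreover,*
$$\lim_{p\to0}c(p)=\frac1e .$$

**Proof.** Apply Theorem 4.2 to the constant functions $g_k=1+\gamma_k/p^2$. Condition (14) becomes $2\sum_k|\gamma_k|\le p(e^{-1}-p)$, which gives the lower bound.

Now fix $c>1/e$ and let $m=\lceil c/(2p)\rceil$. Put $\gamma_k=-p^2$ for $k\in K_m$ and $\gamma_k=0$ otherwise. Then $2\sum_k|\gamma_k|\le(c+2p)p$. For small $p$, Lemma 4.1 shows that these covariances are not realized. Hence $\limsup_{p\to0}c(p)\le c$. ∎

## 5 Concluding Remarks

Negative association restricts the functions $F_k$ even when nothing is assumed about the decay of covariances. Close to independence, in the sense of Theorem 4.1, it imposes only the inequalities $F_k(r,s)\le rs$. Further away it imposes constraints that neither the Fréchet bound nor the variance bound (3) detects. Theorem 3.1 identifies them exactly for the zero set at one lag. Theorem 4.3 identifies their asymptotic onset for the covariances of rare events. All statements transfer to any continuous marginal $F$ on replacing the levels $r,s,p$ by $F(r),F(s),F(p)$.

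We have not characterized all possible families $(F_k)$. The least possible value of $F_k(r,s)$ is not determined at points where the Fréchet bound is unattainable. We also do not have an analogue of Theorem 3.1 for several lags at once. Finally, for general weights the best constant in Theorem 4.1 is shown only to lie between $1/8$ and $1/4$.

## References

[1] Alam, K. and Saxena, K. M. L. (1981), Positive dependence in multivariate distributions. *Comm. Statist. Theory Methods*, **10**, 1183–1196.

[2] Ambartzumian, R. V. and Sukiasian, H. S. (1991), Inclusion-exclusion and point processes. *Acta Appl. Math.*, **22**, 15–31.

[3] Feder, T. and Mihail, M. (1992), Balanced matroids. *Proc. 24th ACM Symposium on Theory of Computing*, 26–38.

[4] Frommer, F. (2025), The Kirkwood closure point process: a solution of the Kirkwood–Salsburg equations for negative activities. arXiv:2506.08242.

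[5] Gandolfi, A., Keane, M. and de Valk, V. (1989), Extremal two-correlations of two-valued stationary one-dependent processes. *Probab. Theory Related Fields*, **80**, 475–480.

[6] Heilmann, O. J. and Lieb, E. H. (1972), Theory of monomer-dimer systems. *Comm. Math. Phys.*, **25**, 190–232.

[7] Henriques, C. and Oliveira, P. E. (2008), Strong convergence rates for the estimation of a covariance operator for associated samples. *Stat. Inference Stoch. Process.*, **11**, 77–91.

[8] Holroyd, A. E. and Liggett, T. M. (2016), Finitely dependent coloring. *Forum Math. Pi*, **4**, e9.

[9] Jabbari, H. and Azarnoosh, H. A. (2006), Almost sure convergence rates for the estimation of a covariance operator for negatively associated samples. *J. Iranian Statist. Soc.*, **5**, 53–67.

[10] Joag-Dev, K. and Proschan, F. (1983), Negative association of random variables with applications. *Ann. Statist.*, **11**, 286–295.

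[11] Kuna, T., Lebowitz, J. L. and Speer, E. R. (2007), Realizability of point processes. *J. Stat. Phys.*, **129**, 417–439.

[12] Newman, C. M. (1984), Asymptotic independence and limit theorems for positively and negatively dependent random variables. In *Inequalities in Statistics and Probability*, IMS Lecture Notes–Monograph Series, **5**, 127–140.

[13] Scott, A. D. and Sokal, A. D. (2005), The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, **118**, 1151–1261.

[14] Shearer, J. B. (1985), On a problem of Spencer. *Combinatorica*, **5**, 241–245.
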